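\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\M{\mathbb{M}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Absolute Continuity of the Stationary Law of some Multivariate Count Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The intensity of a multivariate INGARCH process is a Markov chain on a continuous space, driven by a discrete noise. For rational coefficient matrices and conditionally independent coordinates, we give a necessary and sufficient condition for its stationary law to have a density: an entropy rate must exceed the rate of volume contraction, uniformly over the rational quotients of the state space. We deduce a phase transition in the intercept. The main step is a density criterion for self-affine measures generated by an arbitrary invertible rational contraction.
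\end{abstract}

\section{Introduction}
In an INGARCH model, the counts $Y_t$ are conditionally Poisson with intensity $\lambda_t=d+A\lambda_{t-1}+BY_{t-1}$. See \cite{Fer,FRT} for the univariate model and \cite{FSTD} for the multivariate one. Debaly and Truquet \cite{DT} showed that, for a positive intercept, an integrable stationary solution exists exactly when $\rho(A+B)<1$, and they studied its moments. As they explain, these models are difficult because of the intensity, which lives in a continuum but can move to only countably many points. The chain is not irreducible, and one either perturbs $\lambda_t$ by a noise having a density, as in \cite{FRT,FSTD}, or uses contraction. Neither method tells us whether the stationary law so obtained has a density or is carried by a null set. The aim of this paper is to decide between the two.

The question is related to the study of Bernoulli convolutions, the laws of $\sum a^k\zeta_k$ with i.i.d.\ binary digits. Erd\H{o}s \cite{Erd} proved singularity when $1/a$ is a Pisot number in $(1,2)$, Solomyak \cite{Sol} proved absolute continuity for fair digits and almost every $a>1/2$, and Varj\'u \cite{Var} did so for explicit algebraic numbers very close to $1$. Infinitely divisible analogues were studied in \cite{Wat,LS}. Very recently, it was shown in \cite{Rat} that for rational $a\in(1/2,1)$ there is a density exactly when the entropy of a digit exceeds $\log(1/a)$, and algebraic parameters outside the Salem case were treated in \cite{Alg}. A multivariate autoregression leads instead to a self-affine measure, since $A$ may contract at different rates, rotate, and have Jordan blocks. In several dimensions, sufficient conditions for a density are given in \cite{KK} for similarities, the dimension is computed in \cite{RR} for diagonal matrices, and integral systems are covered by \cite{FY}. We know of no earlier result giving the entropy threshold for a general rational matrix, nor of any determination of the type of the stationary law of an INGARCH intensity.

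We obtain both. For the intensity, the condition is necessary and sufficient, critical case included. It shows that the type of the law depends on the size of the intercept and on the arithmetic of $A$, neither of which matters for stationarity.

Several ideas in the proof come from earlier work. The use of excess entropy and of a subspace of saturated directions is due to Hochman \cite{Hoc}, and smoothing one scale by many disjoint blocks of digits is due to Varj\'u \cite{Var}, see also \cite{KK}. Counting the times at which a geometric progression is far from the integers goes back to Erd\H{o}s and Kahane and is also the basis of \cite{Rat}. The subspace theorem is applied to a similar count in \cite{BE}. What we add is an expansion property for thin sets (Lemma \ref{thin}), which turns a qualitative smoothing statement into a summable estimate, and a way to obtain this smoothing in all directions at once (Lemmas \ref{inv} and \ref{block}).

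Section \ref{GEN} contains the general criterion. It is applied to count autoregressions in Section \ref{MOD}. Three technical lemmas are proved in the Appendix.

\section{General result}\label{GEN}
\subsection{A density criterion for random series}
Throughout the paper, $A$ is an invertible $p\times p$ matrix with rational entries and spectral radius $\rho(A)<1$. We set $\Theta=A^{-1}$ and denote its transpose by $T$. If $W\neq\R^p$ is a subspace with $AW=W$, let $\chi_W>0$ be the logarithm of the absolute determinant of $\Theta$ acting on $\R^p/W$, and put $\chi=\chi_{\{0\}}$. Let $\cW$ be the set of those $W$ which are spanned by rational vectors, including $\{0\}$. Shannon entropy is denoted by $H$. We use two assumptions.

\begin{description}
\item[A1] The random vectors $\zeta_k$, $k\in\Z$, are i.i.d.\ and integrable, and $Q\zeta_0\in\Z^p$ for some integer $Q\geq1$.
\item[A2] We have $\inf_{W\in\cW}(h_W(\zeta)-\chi_W)>0$, where
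$$h_W(\zeta)=\lim_{n\to\infty}\frac1nH\Big(\sum_{k=0}^{n-1}A^k\zeta_k\bmod W\Big).$$
\end{description}
By subadditivity, the limit exists and is also the infimum over $n$.

\begin{theo}\label{main}
Under Assumptions {\bf A1-A2}, the law of $\sum_{k\geq0}A^k\zeta_k$ is absolutely continuous.
\end{theo}

\paragraph{Note.} The threshold cannot be lowered: the argument for (\ref{info}) below shows that a density forces $h_W(\zeta)\geq\chi_W$ for all $W\in\cW$. For $p=1$ and binary digits, Theorem \ref{main} is contained in \cite{Rat}. Its novelty lies in the case $p>1$.

\subsection{Notations and first reductions}
We assume {\bf A1-A2} in the rest of this section. The terms of a sum of random vectors are independent unless otherwise stated, $\cL(Z)$ is the law of $Z$, and $f_v=f(\cdot-v)$. Positive constants $C,c$ may change from line to line.

The vectors $\Theta^j(z-z')$, with $0\leq j<p$ and $z,z'$ in the support of $\zeta_0$, span $\R^p$, since otherwise their span $W$ would have $h_W(\zeta)=0$. After a rational change of coordinates, we can therefore assume that
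\begin{equation}\label{gen}
\text{the group generated by these vectors contains }\Z^p,
\end{equation}
and that $A$ is a strict contraction for the Euclidean norm $|\cdot|$.

Let $\cH$ denote differential entropy. We will often use the maximum entropy bound: if $\E|A^nZ|\leq C$ with $n\geq0$, then $\cH(Z)\leq n\chi+C'$, and the same bound holds for the Shannon entropy of the unit cube containing $Z$. It has the following consequence:
\begin{equation}\label{nonint}
\text{no eigenvalue of $\Theta$ is an algebraic integer.}
\end{equation}
Indeed, for each eigenvalue $\theta$ there is $W\in\cW$ such that the rational points of $\R^p/W$ form a copy of $\Q(\theta)$, on which $\Theta$ acts as multiplication by $\theta$. If $\theta$ were an algebraic integer, $\sum_{k=0}^{n-1}\Theta^k\zeta_k\bmod W$ would stay in a fixed lattice, and we would get $h_W(\zeta)\leq\chi_W$.

For integrable $R$ and $Z$, the latter with a bounded density, put
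$$\Gamma(R\mid Z)=\cH(Z+R)-\cH(Z).$$
This is the mutual information $I(R;Z+R)$. It is thus nonnegative, concave in $\cL(R)$ and convex in $\cL(Z)$. It increases when an independent term is added to $R$ and decreases when one is added to $Z$. In particular, $\Gamma(R+R'\mid Z)\leq\Gamma(R\mid Z)+\Gamma(R'\mid Z)$, the inequality of Kaimanovich and Vershik \cite{KV}.

Let $U,U_0,U_1,\ldots$ be i.i.d., with a smooth compactly supported density $u$ which is positive near $0$. Set $G=\sum_{i\geq1}A^iU_i$, so that $\Theta G$ has the law of $G+U$. Let $\B$ be an open ball centered at $0$ which contains the supports of $G$ and of its partial sums. We measure the roughness of an integrable vector $Z$ by
$$\delta_j(Z)=\cH(Z+\Theta^{j+1}G)-\cH(Z+\Theta^jG)=\Gamma(\Theta^jU\mid Z+\Theta^jG),\qquad\phi(Z)=\|\cL(Z)*\nabla u\|_1.$$
Both quantities decrease when an independent term is added to $Z$. Moreover, $\delta_j(Z)=\delta_0(A^jZ)\in[0,\chi]$.

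Finally, let $S\subset\Z$ be an independent random set, containing each integer independently with probability $\alpha$. For an interval of integers $I$, we write
$$X_I=\sum_{k\in I}\Theta^k\zeta_k,\qquad X_I^S=\sum_{k\in I\cap S}\Theta^k\zeta_k.$$
The law $\mu_I^S$ of $X_I^S$ and all its entropies are computed for fixed $S$, and $\E_S$ is the average over $S$. Deleting a digit lowers the entropy by at most $H(\zeta_0)$. By {\bf A2}, we can thus fix $\eta\in(0,1/4)$ and $\gamma>0$ such that for $\alpha\geq1-2\eta$,
\begin{equation}\label{gap}
\E_SH(X_I^S\bmod W)\geq|I|(\chi_W+\gamma)\quad\text{for all $I$ and all }W\in\cW.
\end{equation}

\subsection{Smoothing by blocks of digits}
We first show, without any rate, that the digits make the law flat in every direction.

\begin{lem}\label{inv}
For $\alpha=1-2\eta$, we have $\E_S\cH(X^S_{[0,n)}+G)\geq n\chi-o(n)$.
\end{lem}

\paragraph{Proof of Lemma \ref{inv}}
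Let $V$ be the set of $v\in\R^p$ such that $\lim_n\E_S\|\mu^S_{[N,n)}*(f-f_v)\|_1=0$ for all $f\in L^1$ and $N\in\Z$. It is a closed subgroup, and $AV=V$ by stationarity. The quotient of $V$ by its identity component is discrete and carries an injective strict contraction, so it is trivial and $V$ is a subspace. A bar will denote projection to $\R^p/V$. By the Hahn--Banach theorem, the distance from $g\in L^1$ to the span of $\{f-f_v:f\in L^1,v\in V\}$ is $\|\bar g\|_1$. Hence
\begin{equation}\label{reiter}
\lim_n\E_S\|\mu^S_{[N,n)}*g\|_1\leq\|\bar g\|_1,\qquad g\in L^1,\ N\in\Z.
\end{equation}
We suppose that $V\neq\R^p$ and derive a contradiction in three steps.

\begin{enumerate}
\item Fix an integer $M$ with $(M-1)\gamma\geq\chi+2$, and let $I=[N,MN)$ with $N$ large. Consider the vectors $x=\sum_{k\in I}\Theta^kz_k$ such that $Qz_k\in\Z^p$, $|z_k|\leq2N$ and $|\bar x|\leq e^{-C_0N}$. Let $W_N$ be the span of their images $\Theta^jx$, $0\leq j<p$. It is a rational invariant subspace. These generators have norm and common denominator at most $e^{CN}$. By Cramer's rule, a unit vector of $W_N$ is a combination of at most $p$ of them with coefficients at most $e^{C'N}$, where $C'$ does not depend on $C_0$. Take $C_0>C'$. Then every limit point of $(W_N)$ is an invariant subspace of $V$. Thus $W_N\in\cW$ for large $N$, and $\chi_{W_N}\geq\chi_V-o(1)$.

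Let $\mathcal P_j$ be the image under $\Theta^j$ of a partition of $\R^p/V$ into unit cubes, and let $H_j$ be the entropy of the cell of $\mathcal P_j$ containing $\bar X_I^S$, averaged over $S$. There is $C_1$ such that, for $L\geq C_1N$, the cells of $\mathcal P_{-L}$ have diameter at most $e^{-C_0N}$. This cell and the variables $\zeta_k1_{|\zeta_k|>N}$, $k\in I$, then determine $X_I^S\bmod W_N$. The latter variables have total entropy $o(N)$. Using (\ref{gap}) and $H_0\leq MN\chi_V+C$, we get $H_{-L}-H_0\geq N$ for large $N$.

\item Fix an integer $m$ and let $L$ be the first multiple of $m$ above $C_1N$. Some $j\in[-L,-m]$ satisfies $H_j-H_{j+m}\geq m/(2C_1)$. After a shift of indices, we obtain an interval $J\subset[N,MN+L)$ such that the $\mathcal P_0$-cell of $Z=\bar X_J^S$ has entropy at least $m/(2C_1)$, given $S$ and the $\mathcal P_m$-cell of $Z$. Let $Z'$ be a conditionally independent copy of $Z$ given these data. Conditioning further on $Z'$ does not change this entropy. Since a cell of $\mathcal P_m$ meets at most $Ce^{m\chi}$ unit cubes,
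$$\frac m{2C_1}\leq C+m\chi\,\P(|Z-Z'|\geq1),$$
with $C$ independent of $m$. We fix $m$ large. For all large $N$, we then have $\P(1\leq|Z-Z'|\leq C)\geq c$.

\item Carry out this construction independently on infinitely many disjoint intervals $J_i$. By compactness and the Borel--Cantelli lemma, there is a deterministic $\bar v\neq0$ which is almost surely a limit point of $(Z_i-Z_i')$. Given $S$ and the unordered pairs $\{Z_i,Z_i'\}$, the $Z_i$ are independent and uniform on these pairs. For every $k$, the conditional law of $\bar X^S_{[N,n)}$ therefore eventually has as convolution factors $k$ fair two-point laws with steps arbitrarily close to $\bar v$. The binomial law with parameters $(k,1/2)$ is within $O(k^{-1/2})$ of its unit translate in total variation, and translations are continuous in $L^1$. It follows that, for every $N$ and $f\in L^1$,
$$\lim_n\E_S\|\bar\mu^S_{[N,n)}*(\bar f-\bar f_{\bar v})\|_1=0.$$
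Let $v$ be a lift of $\bar v$. We apply (\ref{reiter}) to the digits of index at least $n$ and to $g=\mu^S_{[N,n)}*(f-f_v)$, and then let $n\to\infty$. This gives $v\in V$, a contradiction.
\end{enumerate}

Hence $V=\R^p$, and (\ref{reiter}) gives $\E_S\phi(X^S_{[N,n)})\to0$ for every $N$. Lemma \ref{ent} (2.), applied with $Z=0$, then yields $\E_S\delta_0(X^S_{[0,n)})=\E_S\delta_2(X^S_{[2,n+2)})\to0$. Consequently,
$$\E_S\sum_{j=0}^{n-1}\delta_j(X^S_{[0,n)})\leq\sum_{j=0}^{n-1}\E_S\delta_0(X^S_{[0,n-j)})=o(n).$$
The sum on the left telescopes, and $\cH(X^S_{[0,n)}+\Theta^nG)\geq n\chi+\cH(G)$. $\square$

\medskip
By keeping slightly more digits, we now obtain the smoothing from a block whose endpoints have a bounded ratio.

\begin{lem}\label{block}
Let $\alpha=1-\eta$.
\begin{enumerate}
\item For every $\epsilon>0$, there is an integer $M$ such that $\E_S\phi(X^S_{[N,MN)})\leq\epsilon$ for all large $N$.
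\item There is an integer $M\geq2$ such that for all large $N$, all $1\leq\ell\leq N$ and every integrable $Z$ independent of $S$ and of the digits,
$$\E_S\sum_{j=-\ell}^{-1}\delta_j(Z+X^S_{[N,MN)})\leq\frac18\sum_{j=-\ell}^{-1}\delta_j(Z)+C.$$
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{block}}
\begin{enumerate}
\item We compare the digits with uniform ones. Let $D\geq1$ be an integer such that $DA$ has integer entries, and let $\xi_k$ be i.i.d.\ and uniform on $\{0,\ldots,D-1\}^p$. With $M_0$ from Lemma \ref{dio} (2.), set
$$F_n=\sum_{k=n}^{M_0n-1}\Theta^k\xi_k,\qquad L_k=\sum_{i=k}^{M_0n}\Theta^i\Z^p.$$
Since $D\Theta^k\Z^p\subset L_{k+1}$, the vector $\Theta^k\xi_k$ is uniform on $L_k/L_{k+1}$. Thus $F_n$ is uniform on $L_n/L_{M_0n}$. We bound the density of $F_n+G$ by its periodization over $L_{M_0n}$. By Poisson summation, this is at most $e^{-M_0n\chi}\sum_{y\in L_n^*}|\E e^{2\pi i\langle y,G\rangle}|$. For large $n$, the dual lattice $L_n^*$ is $1$-separated by Lemma \ref{dio} (2.), so the sum is bounded. Hence $\cH(F_n+G)\geq M_0n\chi-C$, and the maximum entropy bound gives $\sum_{j=0}^{n-1}\delta_j(F_n)\leq C$. For any $Z$, we deduce that $\cH(Z+F_n+G)\geq\cH(Z+\Theta^nG)-C$, that is,
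\begin{equation}\label{full1}
\Gamma(F_n\mid Z+G)\geq\sum_{j=0}^{n-1}\delta_j(Z)-C.
\end{equation}
By (\ref{gen}), some convolution power of $\cL(X_{[0,p)})$ dominates a positive multiple of a translate of $\cL(\xi_0)$. Concavity and subadditivity give $\Gamma(\Theta^k\xi_k\mid\cdot)\leq C\sum_{j=0}^{p-1}\Gamma(\Theta^{k+j}\zeta\mid\cdot)$, where $\zeta$ is a new copy of $\zeta_0$. Each term of this sum is at most $H(\zeta_0)$, so
\begin{equation}\label{full2}
\Gamma(F_n\mid Z+G)\leq C\sum_{k=n}^{M_0n-1}\Gamma(\Theta^k\zeta\mid Z+G)+C.
\end{equation}

Fix an integer $r$, let $I=[2N,2M_0^rN)$, and consider the polynomial $\Psi(\alpha)=\E_S\cH(X_I^S+G)$. We have
$$\Psi'(\alpha)=\sum_{k\in I}\E_S\Gamma(\Theta^k\zeta\mid X_I^{S\setminus\{k\}}+G)\geq\sum_{k\in I}\E_S\Gamma(\Theta^k\zeta\mid X_I^S+G).$$
The interval $I$ is a disjoint union of $r$ intervals $[n,M_0n)$ with $n\geq2N$. Thus (\ref{full1}) and (\ref{full2}) give, with constants independent of $r$,
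$$\Psi'(\alpha)\geq cr\Big(\E_S\sum_{0\leq j<N/2}\delta_j(X_I^S)-C\Big).$$
The right-hand side is nonincreasing in $\alpha$. On the other hand, $\Psi(1-\eta)\leq(|I|+2N)\chi+C$, while Lemma \ref{inv} and a shift of indices give
$$\Psi(1-2\eta)\geq\E_S\cH(X_I^S+\Theta^{2N}G)-2N\chi\geq|I|\chi-o(N).$$
Integrating $\Psi'$ over $[1-2\eta,1-\eta]$, we find that for $\alpha=1-\eta$ and large $N$, some $0\leq j<N/2$ satisfies $\E_S\delta_j(X_I^S)\leq C/r$. For fixed $s$, we shift the indices by $j+s$ and enlarge the interval, which gives $\E_S\delta_{-s}(X^S_{[N,2M_0^rN)})\leq C/r$. We conclude with Lemma \ref{ent} (1.), choosing first $s$ and then $r$.

\item Choose $k$ in Lemma \ref{ent} (2.) with $3m_k/k\leq1/8$. By point 1, choose $M$ with $C_k\E_S\phi(X^S_{[2N,MN)})\leq1/k$ for large $N$. For $-\ell\leq j<0$, the interval $[N-j,MN-j)$ contains $[2N,MN)$. Applying Lemma \ref{ent} (2.) after multiplication by $A^j$, we get
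$$\E_S\delta_{j+2}(Z+X^S_{[N,MN)})\leq\frac3k\sum_{i=0}^{m_k-1}\delta_{j+i}(Z).$$
We sum over $j$ and bound each of the boundedly many boundary terms by $\chi$. $\square$
\end{enumerate}

\subsection{Thin sets and proof of the criterion}
Given $\ell\geq1$ and a Borel function $f\geq0$, put $f^*(x)=\sup_{v\in A^\ell\B}f(x+v)$. This function is lower semicontinuous. Let $\cT(\tau)$ be the class of Borel functions $f:\R^p\to[0,1]$ such that
$$\sup_x\int_{x+\B}f^*\leq e^{-\tau}.$$
The next lemma says that the points from which a block of digits is likely to reach a thin set form a much thinner set.

\begin{lem}\label{thin}
Let $M$ be as in Lemma \ref{block} (2.) and let $\epsilon\in(0,1)$. There is $K$ with the following property. If $\ell$ is large, $\ell\leq N$, $MN\leq n$, $\tau\geq K\log n$ and $f\in\cT(\tau)$, then the indicator of
$$E=\{z:\E f(z+X_{[N,MN)})\geq\epsilon\}$$
belongs to $\cT(2\tau)$.
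\end{lem}

\paragraph{Proof of Lemma \ref{thin}}
Put $I=[N,MN)$ and $\alpha=1-\eta$. Constants may depend on $\epsilon$. If the conclusion fails, some set $(E+A^\ell\B)\cap(x+\B)$ has volume greater than $e^{-2\tau}$. Let $Z$ be uniform on it. Then
\begin{equation}\label{up}
\sum_{j=-\ell}^{-1}\delta_j(Z)\leq\cH(Z+G)-\cH(Z)\leq2\tau+C.
\end{equation}

For each value $z$ of $Z$, the function $\Phi=f^*(z+X_I)$ of the digits has mean at least $\epsilon$. Let $g\leq1$ be the variable associated with $\Phi$ in Lemma \ref{res}, and fix an integer $m$ with $3e^{-m}\leq\epsilon^{8/\eta}$. By that lemma and Markov's inequality, $g\geq3e^{-m}$ with probability at least $3/4$.

Let $\mathcal C$ be the set of sums of at most $m$ vectors $\Theta^kw$, with $k\in I$, $Qw\in\Z^p$ and $|w|\leq2n^2$. It has at most $n^C$ elements. In the definition of $g$, the sets $J$ with $|J|>m$ contribute at most $e^{-m}$. Outside an event of probability $O(1/n)$, all the digits $\zeta_k,\zeta_k'$, $k\in I$, have norm at most $n^2$, and resampling at most $m$ of them moves the sum by an element of $\mathcal C$. Let $X'=\sum_{k\in I\setminus S}\Theta^k\zeta'_k$, and let $\E'$ integrate over $\zeta'$. With probability at least $1/2$, we obtain
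$$\sum_{w\in\mathcal C}\E'f^*(Z+X_I^S+X'+w)\geq e^{-m}.$$
On this event, $Z_1=Z+X_I^S+A^\ell G$ belongs to
$$E_S=\Big\{y:\sum_{w\in\mathcal C}\E'f^{**}(y+X'+w)\geq e^{-m}\Big\}.$$
The function $f^{**}$ is at most a sum of $C$ translates of $f^*$. By Markov's inequality, $E_S$ has volume at most $n^Ce^{-\tau}$ in every translate of $\B$.

Now fix $S$. The vector $R=\sum_{i=1}^\ell A^iU_i$ has a bounded density supported in $\B$, and
$$\sum_{j=-\ell}^{-1}\delta_j(Z+X_I^S)=I(R;Z_1+R).$$
The set $\{(r,y):y-r\in E_S\}$ has probability $\P(Z_1\in E_S\mid S)$ under the joint law of $(R,Z_1+R)$, and probability at most $n^Ce^{-\tau}$ under the product of the marginals. For $K$ large, the data processing inequality gives
$$\E_S\sum_{j=-\ell}^{-1}\delta_j(Z+X_I^S)\geq\frac12(\tau-C\log n)-\log2.$$
By (\ref{up}) and Lemma \ref{block} (2.), the left-hand side is at most $\tau/4+C$. This is impossible if $K$ is large enough. $\square$

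\paragraph{Proof of Theorem \ref{main}}
Let $X=\sum_{k\geq0}A^k\zeta_k$. Take a smooth compactly supported function $\omega$ equal to $1$ near $0$, and define $\psi$ by $\widehat\psi(x)=\omega(x)-\omega(Tx)$. The support of $\widehat\psi$ is compact and avoids $0$. Convolve $\cL(X)$ with the kernel whose Fourier transform is $\omega(T^{-n}\cdot)$. The resulting functions converge weakly to $\cL(X)$, and the $L^1$ distance between those of index $n-1$ and $n$ is $b_n=\|\cL(\Theta^nX)*\psi\|_1$. It is thus enough to show that $b_n=O(n^{-2})$.

With $M$ as in Lemma \ref{thin}, put
$$r=\Big\lfloor\frac{\log n}{2\log M}\Big\rfloor,\qquad\ell=\lfloor2^{r/3}\rfloor.$$
For large $n$, we have $\ell\geq n^c$ and $M^r\ell\leq n-\ell$. The vector $\Theta^{n-\ell}X$ has the law of $\sum_{k\leq n-\ell}\Theta^k\zeta_k$. Rescaling by $A^\ell$ and discarding convolution factors, we get
$$b_n\leq\|\cL(X_{[\ell,M^r\ell)})*\sigma\|_1,\qquad\sigma=\cL(X_{[-\ell,0)})*\big(e^{\ell\chi}\psi(\Theta^\ell\cdot)\big).$$
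By duality, it suffices to bound $\E f(X_{[\ell,M^r\ell)})$ for the functions
$$f(x)=\|\psi\|_1^{-1}\Big|\int\varphi(x+y)\sigma(y)\,dy\Big|,\qquad\|\varphi\|_\infty\leq1.$$

We first show that these functions are thin. By Lemma \ref{dio} (3.), $\|\widehat\sigma\|_\infty$ decays faster than any power of $n$. Moreover, $\int|y||\sigma(y)|dy\leq C$. Split $\varphi$ into its parts inside and outside $x+R\B$, with $R\geq2$, and apply Plancherel's identity to the first part. This gives
$$\int_{x+\B}f\leq CR^{p/2}\|\widehat\sigma\|_\infty+C/R.$$
So $\sup_x\int_{x+\B}f$ decays faster than any power of $n$, uniformly in $\varphi$. We also have $|f(x+A^\ell v)-f(x)|\leq C|v|$. Using a $\beta$-net of $\B$, with $\beta\in(0,1)$, we get
$$\sup_x\int_{x+\B}f^*\leq C\beta+C\beta^{-p}\sup_x\int_{x+\B}f.$$
Hence, for every $K'$, all these functions belong to $\cT(K'\log n)$ when $n$ is large.

We now apply the $r$ blocks in turn. Fix $\epsilon$ such that $2^r\epsilon^{r/2}\leq n^{-2}$ for large $n$, and let $K\geq1$ be given by Lemma \ref{thin}. By the above, $f\in\cT(K\log n+r\log(1/\epsilon))$. For $0\leq i<r$, define $P_ig(z)=\E g(z+X_{[M^i\ell,M^{i+1}\ell)})$. If $g\in\cT(\tau)$ and $\tau\geq K\log n$, then
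$$P_ig\leq g_1+\epsilon g_2,\qquad g_1=1_{\{P_ig\geq\epsilon\}}\in\cT(2\tau),\qquad g_2=\min(1,P_ig/\epsilon)\in\cT(\tau-\log(1/\epsilon)).$$
The last inclusion follows from $(P_ig)^*\leq P_i(g^*)$. Iterating, we bound $P_{r-1}\cdots P_0f$ by a sum of $2^r$ terms, and $\tau$ never falls below $K\log n$. A term in which the second alternative is taken at least $r/2$ times is at most $\epsilon^{r/2}$. Every other term belongs to $\cT(2^{r/2})$. A function of $\cT(\tau)$ is bounded by $e^{-\tau}/\mathrm{vol}(A^\ell\B)=Ce^{\ell\chi-\tau}$. Therefore
$$\E f(X_{[\ell,M^r\ell)})\leq2^r\big(\epsilon^{r/2}+C\exp(\ell\chi-2^{r/2})\big)=O(n^{-2}).\qquad\square$$

\section{Multivariate count autoregressions}\label{MOD}
We consider the model
\begin{equation}\label{model}
Y_t=N^{(t)}_{\lambda_t},\qquad\lambda_t=d+A\lambda_{t-1}+BY_{t-1},\qquad t\in\Z.
\end{equation}
Here the $N^{(t)}$ are i.i.d.\ vectors of $p$ independent unit Poisson processes, evaluated coordinatewise. The vector $d$ has positive real entries. The matrices $A$ and $B$ have nonnegative rational entries, $A$ is invertible and $\rho(A+B)<1$. By \cite[Theorem 4]{DT}, there is a unique stationary, non-anticipative and integrable solution. Let $\pi_d$ be the law of $\lambda_0$, and set
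$$S_n=\sum_{k=0}^{n-1}A^kBY_{-k},\qquad h_W=\lim_{n\to\infty}\frac1nH(S_n\bmod W),\qquad\Delta(d)=\inf_{W\in\cW}(h_W-\chi_W).$$

\begin{theo}\label{ingarch}
Consider model (\ref{model}).
\begin{enumerate}
\item If $\Delta(d)>0$, then $\pi_d$ is absolutely continuous.
\item If $\Delta(d)\leq0$, then $\pi_d$ is singular.
\item There is $s_c\in(0,\infty]$ such that $\pi_{sd}$ is singular for $0<s\leq s_c$ and absolutely continuous for $s>s_c$.
\item We have $s_c<\infty$ if and only if $(B,AB,\ldots,A^{p-1}B)$ has rank $p$ and no eigenvalue of $A^{-1}$ is an algebraic integer.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item Let $p=1$ and $A=q/m$ in lowest terms. If $q=1$, the law is singular for every intercept. In general, (\ref{low}) below and the bound $\lambda_0\geq d/(1-A)$ show that, for $B>0$, there is a density as soon as a Poisson variable with mean $d/(1-A)$, reduced modulo $m$, has entropy greater than $\log(m/q)$. For $(d,A,B)=(0.3,0.4,0.5)$, these two numbers are approximately $0.926$ and $0.916$, so the intensity has a density. For $(d,A,B)=(0.3,0.5,0.4)$, it is singular.
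\item If the characteristic polynomial of $A$ is irreducible over $\Q$, then $\cW=\{\{0\}\}$ and the criterion is a single inequality. For $A=\left(\begin{smallmatrix}0.4&0.1\\0.3&0.4\end{smallmatrix}\right)$ and $B\neq0$, it reads $h_{\{0\}}>\log(100/13)$ and holds for large intercepts. If $0.1$ is replaced by $0.2$, the characteristic polynomial of $A^{-1}$ becomes $z^2-8z+10$ and there is never a density.
\item Invertibility is no restriction: if $v'A=0$ with $v\neq0$, then $v'\lambda_t$ is discrete and $\pi_d$ is singular. In contrast, irrational coefficients and the copula dependence allowed in \cite{FSTD,DT} are not covered. Point 4 can fail under such dependence. For instance, with identical Poisson processes, equal intercepts and scalar matrices, $\lambda_t$ stays on the diagonal.
\item A density does not restore irreducibility, since the chain started from a point remains in a countable set.
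\end{enumerate}

\paragraph{Proof of Theorem \ref{ingarch}}
We use the cluster representation of Hawkes and Oakes \cite{HO}, in discrete time. Put $\underline\lambda=(I-A)^{-1}d$. At each time, immigrants of the $p$ types arrive in independent Poisson numbers with mean vector $\underline\lambda$. An individual of type $j$ born at time $t$ has, independently for all $i$ and $k\geq0$, a Poisson number with mean $(A^kB)(i,j)$ of children of type $i$ at time $t+1+k$. The family of an immigrant has finite mean size, because
$$\sum_{n\geq0}\big((I-A)^{-1}B\big)^n(I-A)^{-1}=\sum_{n\geq0}(A+B)^n<\infty.$$
Let $Y_t$ count the immigrants and births at time $t$. Given the past, its coordinates are independent and Poisson, with mean vector $\lambda_t=\underline\lambda+\sum_{k\geq0}A^kBY_{t-1-k}$. So $(\lambda_t)$ is a stationary integrable chain with the transitions of (\ref{model}). There is only one integrable invariant law, since the coordinatewise mean distance between two chains driven by the same Poisson processes is contracted by $A+B$. We may thus work with this representation and study
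$$\Lambda=\lambda_1-\underline\lambda=\sum_{k\geq0}A^kBY_{-k}.$$

The shape of a family is the finitely supported sequence $(c_j)_{j\geq0}$, where $c_j\in\N^p$ counts its members born $j$ steps after the arrival of the immigrant, who is counted in $c_0$. The numbers of families with given shapes and arrival times are independent Poisson variables. In particular, $\Lambda$ is infinitely divisible, and adding independent processes amounts to adding their intercepts.

The transition kernel is a countable mixture of invertible affine maps, with weights depending on the state. It preserves both absolute continuity and singularity. The two parts of the Lebesgue decomposition of $\pi_d$ are thus invariant, and by uniqueness one of them vanishes.

\begin{enumerate}
\item Write $Y=Y'+Y''$, where $Y'$ counts the members of the families whose shape lies in a given finite set. As this set grows, $\E|Y_0''|\to0$, so we can choose it with $H(Y_0'')<\Delta(d)/2$. Let $L$ bound the durations of these shapes, and let $\zeta_k$ be the sum of $\sum_j\Theta^jBc_j$ over such families arriving at time $-k$. The $\zeta_k$ satisfy {\bf A1}. The vector
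$$S_n-\sum_{k=0}^{n-1}A^k\zeta_k-\sum_{k=0}^{n-1}A^kBY''_{-k}$$
is a function of boundedly many of the Poisson variables above, namely those attached to the chosen shapes and to times within $L$ of $0$ or $-n$. Hence $h_W\leq h_W(\zeta)+H(Y_0'')$ for all $W$, and {\bf A2} holds. Finally, $\Lambda$ is the sum of $\sum_{k\geq L}A^k\zeta_k$ and of an independent vector. It has a density by Theorem \ref{main}.

\item We assume that $\Lambda$ has a density $g$ and show that $\Delta(d)>0$.

First, (\ref{nonint}) holds, by the argument of Erd\H{o}s \cite{Erd}. Otherwise, some rational vector $x\neq0$ is annihilated by a monic integer polynomial in $T$. After multiplying $x$ by an integer, we have $B'T^kx\in\Z^p$ for all $k\geq0$. Then $\langle T^nx,\Lambda\rangle$ is congruent modulo $1$ to $\langle x,\sum_{k\geq n}A^{k-n}BY_{-k}\rangle$. So the Fourier transform of $\cL(\Lambda)$ has the same value at all the points $T^nx$. This value is nonzero by infinite divisibility, which contradicts the Riemann--Lebesgue lemma.

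The group $\M=\sum_{k\geq0}A^kB\Z^p$ spans $\R^p$, because $\Lambda$ has a density. It is also dense. Indeed, if $x$ takes integer values on $\M$, the integer vectors $x'A^kB$ tend to $0$, hence vanish for large $k$, and so $x=0$. The group $\M/A\M$ is finitely generated, and it is finite by the Cayley--Hamilton theorem. For $W\in\cW$, put $\M_W=A\M+(\M\cap W)$. We claim that
\begin{equation}\label{nak}
\M_W\neq\M.
\end{equation}
Otherwise, the image $\bar\M$ of $\M$ in $\R^p/W$ satisfies $A\bar\M=\bar\M$. This is a finitely generated $\Z[A]$-module. By Nakayama's lemma, it is annihilated by an integer polynomial in $A$ with constant term $1$, in contradiction with (\ref{nonint}).

Let $\gamma_W=H(BY_0\bmod\M_W\mid\Lambda)$. Suppose that $\gamma_W=0$, so that $BY_0\bmod\M_W=f(\Lambda)$ a.s.\ for some Borel function $f$. Adding finitely many childless immigrants at fixed times changes the law of the population into one which is absolutely continuous with respect to it. Hence $f(x+v)=f(x)+v$ for almost every $x\in\{g>0\}$, whenever $v$ is a sum of columns of the matrices $A^kB$. Taking differences, the same identity holds for every $v\in\M$ and almost every $x$ such that $g(x)g(x+v)>0$. Choose a set $E\subset\{g>0\}$ of positive measure on which $f$ is constant. For small $v$, the set $E\cap(E-v)$ has positive measure. So every small $v\in\M$ lies in $\M_W$. As all cosets of $A\M$ are dense, this contradicts (\ref{nak}). Thus $\gamma_W>0$. There are only finitely many groups $\M_W$, and therefore $\inf_W\gamma_W>0$.

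It remains to show that $h_W\geq\chi_W+\gamma_W$. A bar denotes reduction modulo $W$. For $k<n$, the class of $\bar S_n$ modulo $A^k\bar\M$ is a function of $Y_0,\ldots,Y_{-k+1}$. Given these counts, knowing its class modulo $A^{k+1}\bar\M$ is the same as knowing $BY_{-k}\bmod\M_W$, and knowing $\Lambda$ is the same as knowing $\lambda_{-k+1}$. The chain rule and the Markov property give
$$H(\bar S_n\mid\Lambda)\geq\sum_{k=0}^{n-1}H(BY_{-k}\bmod\M_W\mid\lambda_{-k+1},Y_{-k+1},\ldots,Y_0)=n\gamma_W.$$
Next, let $K_n$ be the unit cube of $\R^p/W$ containing $\Theta^n\bar\Lambda$. Since $\Theta^n(\Lambda-S_n)$ has the law of $\Lambda$, we have $H(K_n\mid\bar S_n)\leq C$. For every $\epsilon>0$, the law of $\bar\Lambda$ is a mixture giving weight at least $1-\epsilon$ to a bounded density. By concavity, $H(K_n)\geq(1-\epsilon)n\chi_W-C_\epsilon$. Hence
\begin{equation}\label{info}
I(\bar S_n;\Lambda)\geq I(\bar S_n;K_n)\geq n\chi_W-o(n).
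\end{equation}
Adding the two bounds, we get $h_W\geq\chi_W+\gamma_W$.

\item Write $Y^{(s)}$ and $h_W(s)$ for the process and the rates with intercept $sd$. By superposition,
$$h_W(s)\leq h_W(s+s')\leq h_W(s)+H(Y_0^{(s')}),\qquad h_W(s)\leq H(Y_0^{(s)}).$$
Moreover, $H(Y_0^{(s)})\to0$ as $s\to0$. So $s\mapsto\Delta(sd)$ is continuous, nondecreasing and negative near $0$. We conclude with points 1 and 2.

\item Necessity was shown in point 2. Conversely, assume both conditions. Then (\ref{nak}) holds, with the same proof. Let $\M^+=\sum_{k\geq0}\Theta^kB\Z^p$ and $\M_W^+=\Theta\M^++(\M^+\cap W)$. We reveal $\sum_{t=0}^{n-1}\Theta^tBY_t\bmod W$, which has the law of $\Theta^{n-1}\bar S_n$, successively modulo the groups $\Theta^k\bar\M^+$. The chain rule gives
\begin{equation}\label{low}
h_W\geq H(BY_0\bmod\M_W^+\mid\lambda_0).
\end{equation}
As $s\to\infty$, the conditional law of $BY_0$ on the finite group $\M^+/\Theta\M^+$ becomes uniform. The right-hand side of (\ref{low}) then tends to $\log[\M^+:\M_W^+]$, uniformly in $W$.

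To compute this index, let $L_n$ be the image of $\sum_{k=0}^nA^kB\Z^p$ in $\R^p/W$. It is a lattice for $n\geq p-1$, and a comparison of covolumes gives $[L_{n+1}:L_n]=e^{\chi_W}[L_{n+1}:AL_n]$. For large $n$, the index on the right equals $[\M:\M_W]$. The one on the left equals $[\M^+:\M_W^+]$, as we see after multiplication by $\Theta^{n+1}$. By (\ref{nak}), $\liminf_{s\to\infty}\Delta(sd)\geq\log2$. $\square$
\end{enumerate}

\section{Appendix}
We keep the notations and the assumptions of Section \ref{GEN}.

\begin{lem}\label{ent}
Let $X$ and $Z$ be independent and integrable. The constants below do not depend on them.
\begin{enumerate}
\item For every integer $s\geq1$, $\phi(X)\leq\epsilon_s+C_s\sqrt{\delta_{-s}(X)}$, where $\epsilon_s\to0$ as $s\to\infty$.
\item For every integer $k\geq2$, there are $C_k$ and an integer $3\leq m_k\leq C\log k$ such that
$$\delta_2(Z+X)\leq\Big(C_k\phi(X)+\frac2k\Big)\sum_{j=0}^{m_k-1}\delta_j(Z).$$
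\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{ent}}
\begin{enumerate}
\item Let $g$ be the density of $X+A^sG$ and put $D(v)=\|g-g_v\|_1$. With $\epsilon_s=\|\nabla u-\cL(A^sG)*\nabla u\|_1$, and since $\int\nabla u=0$, we have
$$\phi(X)\leq\epsilon_s+\|g*\nabla u\|_1\leq\epsilon_s+\int D(v)|\nabla u(v)|\,dv.$$
Pinsker's inequality gives $\E D(A^s(U_0-U_1))\leq2\sqrt{2\delta_{-s}(X)}$. The function $D$ is subadditive, and a sum of sufficiently many copies of $A^s(U_0-U_1)$ has a density bounded away from zero on the support of $u$. The claim follows.

\item Let $R,R_1,\ldots,R_k$ be copies of $\Theta^2U$, and let $\Sigma=R_1+\cdots+R_k$, so that $|\Sigma|\leq Ck$. For a smooth density $g$, put $\underline g(x)=\inf_{|v|\leq Ck}g(x+v)$. Then $g\geq\underline g*\cL(\Sigma)$. So $g$ is a mixture which gives weight $\int\underline g$ to a law having $\cL(\Sigma)$ as a convolution factor.

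Take first for $g$ the density of $X+U_0+\Theta U_1$. Its gradient is the convolution of $\cL(X)*\nabla u$ with a bounded compactly supported function. Hence
$$1-\int\underline g\leq Ck\int\sup_{|v|\leq Ck}|\nabla g(x+v)|\,dx\leq C_k\phi(X).$$
By convexity and monotonicity of $\Gamma$,
$$\delta_2(Z+X)=\Gamma(R\mid Z+G+X+U_0+\Theta U_1)\leq C_k\phi(X)\Gamma(R\mid Z+G)+\Gamma(R\mid Z+G+\Sigma).$$
We have $\Gamma(R\mid Z+G)\leq\sum_{j=0}^2\delta_j(Z)$. The entropy gains due to successive copies of $R$ decrease, so the last term is at most $\Gamma(\Sigma\mid Z+G)/k$.

Take next for $g$ the density of $\Theta^{m-1}U$. Then $\int\underline g\geq1-Ck\|A^{m-1}\|\geq1/2$ for some $m=m_k$ with $3\leq m_k\leq C\log k$. By concavity,
$$\frac12\Gamma(\Sigma\mid Z+G)\leq\Gamma(\Theta^{m-1}U\mid Z+G)\leq\sum_{j=0}^{m-1}\delta_j(Z).\qquad\square$$
\end{enumerate}

The next inequality is a relative of Talagrand's one-sided concentration inequalities \cite{Tal} and of reverse hypercontractivity \cite{MOS}. Its constant does not depend on the number of variables.

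\begin{lem}\label{res}
Let $I$ be finite, let $\Phi$ be a function of $\zeta=(\zeta_k)_{k\in I}$ with values in $[0,1]$, and let $\alpha=1-\eta$. Let $\zeta'$ be an independent copy of $\zeta$. Denote by $\zeta^{S,J}$ the vector equal to $\zeta$ on $(I\cap S)\setminus J$ and to $\zeta'$ elsewhere. Then
$$g=\E'\max_{J\subset I\cap S}e^{-|J|}\Phi(\zeta^{S,J})\quad\text{satisfies}\quad\E\log g\geq\frac2\eta\log\E\Phi.$$
\end{lem}

\paragraph{Proof of Lemma \ref{res}}
By monotone convergence, we can assume that $\Phi$ is bounded away from $0$. Put $t=\eta/2$. For all $x>0$,
\begin{equation}\label{one}
\frac{x^t-1}t\leq(1-\eta)\max(\log x,-1)+\eta(x-1).
\end{equation}
For $x=e^y$ with $y\geq-1$, this follows from $t\,w(ty)\leq\eta\,w(y)$, where $w(y)=(e^y-1-y)/y^2$. The latter holds because $w$ is increasing, $w(0)=1/2$ and $w(-1)=1/e$. For $x<1/e$, we use that $(x^t-1)/t-\eta(x-1)$ is increasing on $(0,1]$.

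For a function $\Phi$ of one variable, we apply (\ref{one}) to $x=\Phi/\E\Phi$, take expectations and use $\log y\leq y-1$. We obtain
\begin{equation}\label{site}
\eta\log\E\Phi+(1-\eta)\E\log\max(\Phi,e^{-1}\E\Phi)\geq\frac1t\log\E\Phi^t.
\end{equation}
In general, we eliminate the variables one at a time. If $k\notin S$, we replace the current function $\Phi$ by its average $\E_k\Phi$ over the $k$th variable. If $k\in S$, we replace it by the maximum of $e^{-1}\E_k\Phi$ and of its value at $\zeta_k$. The result $\Phi_1$ is a function of the remaining variables, which depends on $\omega=(1_{k\in S},\zeta_k)$. Let $\E_*$ integrate over the remaining variables. Convexity of $F\mapsto\log\E_*e^{tF}$ and (\ref{site}) give
$$\E_\omega\log\E_*\Phi_1^t\geq\log\E_*\exp(t\,\E_\omega\log\Phi_1)\geq\log\E\Phi^t.$$
After all variables have been eliminated, we are left with a random number $g_0$ such that $t\,\E\log g_0\geq\log\E\Phi^t\geq\log\E\Phi$. Moving the maxima inside the expectations shows that $g_0\leq g$. $\square$

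\medskip
The last lemma uses the subspace theorem of Schmidt and Schlickewei, in the following form (see \cite[Section 7.2]{BG}). Let $K$ be a number field, with absolute values $\|\cdot\|_v$ normalized to satisfy the product formula. Let $\mathcal S$ be a finite set of places containing the archimedean ones. For $v\in\mathcal S$, let $L_{v,1},\ldots,L_{v,w}$ be independent linear forms on $K^w$. Suppose that, for infinitely many $n$, we are given nonzero vectors $x_n\in K^w$ whose coordinates are $\mathcal S$-integers of absolute value at most $e^{Cn}$ at all places, and that
$$\prod_{v\in\mathcal S}\prod_{i=1}^w\|L_{v,i}(x_n)\|_v\leq Ce^{-cn}.$$
Then infinitely many of the $x_n$ lie in one proper subspace of $K^w$. For $w=1$, the hypothesis contradicts the product formula.

\begin{lem}\label{dio}
\begin{enumerate}
\item There is $\kappa\in(0,1)$ with the following property. Fix $C>0$ and integers $-1=j_0<j_1<\cdots<j_r$ such that $r-e\geq(1-\kappa)(j_r-j_e)$ for $0\leq e<r$. Let $n$ be large, let $y_0=0$, and suppose that for $1\leq i\leq r$,
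$$T^ky_i\in\Z^p\ \text{ for }j_in\leq k\leq(j_i+1)n,\qquad|T^{(j_{i-1}+1)n}(y_i-y_{i-1})|\leq C.$$
Then $y_1=\cdots=y_r=0$.
\item There is an integer $M_0\geq2$ such that, for large $n$, no $y$ with $0<|y|\leq1$ satisfies $T^ky\in\Z^p$ for all $n\leq k\leq M_0n$.
\item Let $\widehat\zeta(x)=\E e^{2\pi i\langle x,\zeta_0\rangle}$. Uniformly for $x$ in a compact subset of $\R^p\setminus\{0\}$, the product $\prod_{k=0}^{\ell-1}|\widehat\zeta(T^kx)|$ decays faster than any power of $\ell$.
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{dio}}
\begin{enumerate}
\item For an eigenvalue $\theta$ of $T$ and $K=\Q(\theta)$, put
$$q=\prod_{v\nmid\infty}\max(1,\|\theta\|_v),\qquad m=\prod_{v\nmid\infty}\max(1,\|\theta\|_v^{-1}).$$
We have $q>1$ by (\ref{nonint}). All conjugates of $\theta$ are eigenvalues of $T$, so $m/q=\prod_{v\mid\infty}\|\theta\|_v>1$. We choose $\kappa<\log q/\log m$ for every eigenvalue.

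Suppose that nonzero solutions exist for infinitely many $n$. Take a flag of rational $T$-invariant subspaces with irreducible quotients. Along a subsequence, the smallest member of the flag containing all the $y_i$ is fixed. We project onto its quotient by the preceding member, and identify this quotient with a field $K=\Q(\theta)$ so that integer vectors become algebraic integers. This gives nonzero vectors $y=(y_1,\ldots,y_r)\in K^r$. Let $\mathcal S$ consist of the places with $\|\theta\|_v\neq1$, which include the archimedean ones. The $y_i$ are $\mathcal S$-integers of absolute value at most $e^{Cn}$. With $D_i=y_{i+1}-y_i$ for $0\leq i<r$, we have
$$\prod_{\substack{v\nmid\infty\\ \|\theta\|_v<1}}\|y_i\|_v\leq m^{j_in},\qquad\prod_{\substack{v\nmid\infty\\ \|\theta\|_v>1}}\|y_i\|_v\leq q^{-(j_i+1)n},\qquad\prod_{v\mid\infty}\|D_i\|_v\leq C\Big(\frac qm\Big)^{(j_i+1)n}.$$

Let $E\subset K^r$ be a subspace of minimal dimension $w\geq1$ which contains these vectors for infinitely many $n$. We view $y_i$ and $D_i$ as linear forms on $E$. Let $I^-$ be the set of $i\geq1$ such that $y_i$ is not in the span of the preceding coordinates. Let $I^+$ be the set of $i\geq1$ such that $y_i$ is not in the span of the following ones. Let $I^\infty$ be the set of $i\geq0$ such that $D_i$ is not in the span of the following differences. Each of these sets indexes a basis of $E^*$. We use these three bases at the three kinds of places displayed above, in this order. The product in the subspace theorem is then at most $Ce^{\beta n}$, where
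$$\beta=\log m\sum_{i\in I^-}j_i-\log q\sum_{i\in I^+}(j_i+1)-\log\frac mq\sum_{i\in I^\infty}(j_i+1).$$

We show that $\beta<0$. For an integer $t\geq0$, let $E_{\leq t}$ and $E_{\geq t}$ be the spans in $E^*$ of the $y_i$ with $j_i\leq t$ and with $j_i\geq t$. Their sum is $E^*$, and so
$$\nu:=\sum_{i\in I^+}(j_i+1)-\sum_{i\in I^-}j_i=\sum_{t\geq0}(\dim E_{\geq t}+\dim E_{\leq t}-w)=\sum_{t\geq0}\dim(E_{\geq t}\cap E_{\leq t}).$$
Thus $\nu$ is at least the number of forms $y_i$ which do not vanish on $E$. If $i\in I^+$ and $i<r$, some vector of $E$ has its last nonzero coordinate at $i$, so $i\in I^\infty$. If $r\notin I^+$, we conclude that $I^\infty=I^+$ and $\beta=-\nu\log m<0$. If $r\in I^+$, then $I^\infty=(I^+\setminus\{r\})\cup\{e\}$ for some $e\notin I^+$ with $0\leq e<r$. Some vector of $E$ then satisfies $y_e\neq y_{e+1}=\cdots=y_r$. The common value is nonzero, because $e\notin I^+$ and $y_0=0$. Hence $\nu\geq r-e\geq(1-\kappa)(j_r-j_e)$, and
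$$\beta=-\nu\log m+(j_r-j_e)\log(m/q)<0.$$
We apply the subspace theorem on $E$, with coordinates $(y_i)_{i\in I^-}$. It contradicts the minimality of $w$.

\item Apply point 1 with $r\geq1/\kappa$, $j_i=i$ and $y_i=y$ for $1\leq i\leq r$, and take $M_0=r+1$.

\item Fix $\beta\in(0,1/2)$, and call $k$ a defect if the distance from $T^kx$ to $\Z^p$ exceeds $\beta$. Let $z_k$ be a nearest integer vector. Since $T$ is rational, we can choose $\beta$ so that $z_{k+1}=Tz_k$ whenever neither $k$ nor $k+1$ is a defect.

Fix an integer $b\geq2$. We claim that for large $n$, uniformly in $x$, at least $\kappa b$ of the intervals $[jn,(j+1)n]$, $0\leq j<b$, contain a defect. Call the other intervals clean, and let $a(j)$ be the number of clean intervals of index at most $j$, minus $(1-\kappa)(j+1)$. If the claim fails, then $a(b-1)>0=a(-1)$. Let $j_1<\cdots<j_r$ be the clean indices up to a point where $a$ is maximal. This point is $j_r$, and the inequalities $a(j_r)\geq a(j_e)$ are those required in point 1. On the interval of index $j_i$, the vector $y_i=T^{-k}z_k$ does not depend on $k$, and $|T^k(y_i-x)|\leq\beta$ for all $k\leq(j_i+1)n$. There are finitely many possible sequences $(j_i)$, so point 1 gives $y_r=0$ for large $n$. Then $|T^nx|\leq\beta$, which is false for large $n$. This proves the claim.

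So $[n,bn]$ contains at least $(\kappa b-1)/2$ defects for all large $n$. Since $b$ is arbitrary and $b/\log b\to\infty$, the number of defects in $[0,\ell)$, divided by $\log\ell$, tends to infinity uniformly in $x$. If $k$ is a defect, (\ref{gen}) shows that one of finitely many numbers $\langle T^{k+j}x,z-z'\rangle$, with $0\leq j<p$ and $z,z'$ in a fixed finite part of the support of $\zeta_0$, is at distance at least $c$ from $\Z$. Then $|\widehat\zeta(T^{k+j}x)|\leq1-c'$. Each factor is obtained in this way from at most $p$ defects, and the result follows. $\square$
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Rat} Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions. Preprint, arXiv:2612.33422, 2026.
\bibitem{Alg} Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case. Preprint, arXiv:2612.39357, 2026.
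\bibitem{BG} E. Bombieri and W. Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.
\bibitem{BE} Y. Bugeaud and J.-H. Evertse. On two notions of complexity of algebraic numbers. \emph{Acta Arith.}, 133, 2008.
\bibitem{DT} Z. M. Debaly and L. Truquet. Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392, 2019.
\bibitem{Erd} P. Erd\H{o}s. On a family of symmetric Bernoulli convolutions. \emph{Amer. J. Math.}, 61, 1939.
\bibitem{FY} D.-J. Feng and T.-H. Yi. On the Rajchman property of homogeneous self-affine measures. arXiv:2609.23474, 2026.
\bibitem{Fer} R. Ferland, A. Latour and D. Oraichi. Integer-valued GARCH process. \emph{J. Time Ser. Anal.}, 27, 2006.
\bibitem{FRT} K. Fokianos, A. Rahbek and D. Tj{\o}stheim. Poisson autoregression. \emph{J. Amer. Statist. Assoc.}, 104, 2009.
\bibitem{FSTD} K. Fokianos, B. St{\o}ve, D. Tj{\o}stheim and P. Doukhan. Multivariate count autoregression. \emph{Bernoulli}, 26, 2020.
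\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11, 1974.
\bibitem{Hoc} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy in $\R^d$. arXiv:1503.09043, 2015.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.}, 11, 1983.
\bibitem{KK} S. Kittle and C. Kogler. On absolute continuity of inhomogeneous and contracting on average self-similar measures. Preprint, 2024.
\bibitem{LS} A. Lindner and K. Sato. Continuity properties and infinite divisibility of stationary distributions of some generalized Ornstein--Uhlenbeck processes. \emph{Ann. Probab.}, 37, 2009.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{RR} A. Rapaport and H. Ren. Dimension of Bernoulli convolutions in $\R^d$. Preprint, 2024.
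\bibitem{Sol} B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). \emph{Ann. of Math.}, 142, 1995.
\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{Var} P. P. Varj\'u. Absolute continuity of Bernoulli convolutions for algebraic parameters. \emph{J. Amer. Math. Soc.}, 32, 2019.
\bibitem{Wat} T. Watanabe. Absolute continuity of some semi-selfdecomposable distributions and self-similar measures. \emph{Probab. Theory Related Fields}, 117, 2000.
\end{thebibliography}

\end{document}
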